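# Sparse neural integrator - a square-root law for weak hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract**

**We solve the sandpile model of the neural integrator on sparse directed random networks in the limit of weak hysteresis. The neurons are bistable, have uniformly distributed thresholds, and are updated synchronously. Each receives at least two excitatory synapses with normalized weights. The network size tends to infinity first, and the mean half-width $\delta$ of cellular hysteresis then tends to zero. Saccadic inputs are large compared with $\delta$ and small compared with a synaptic weight. We derive a closed equation for the eye position under slow inputs of order $\delta$. For mistuning up to a small multiple of $\delta$, and for a central range of eye positions, we prove the following. After a saccade the eye drifts forward by a distance that does not vanish with $\delta$, and is then held indefinitely. The positions at which a neuron is recruited after ON and OFF saccades differ by an amount of order $\sqrt\delta$. The rescaled difference converges to Student's distribution with two degrees of freedom and becomes independent of the neuron's own width. Hysteresis is therefore reversed in half of the neurons, even when all widths are equal.**

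## Introduction

The oculomotor integrator converts brief velocity commands into sustained activity that encodes eye position. Positive feedback can sustain this activity, but only if its gain is set very accurately [1]. Bistable neurons or dendrites relax this requirement [2, 3]. The price is a threshold below which inputs are not integrated [3-5].

Recordings in the goldfish show that the activity of an integrator neuron at a given eye position depends on the direction of the preceding saccade [6]. Nikitchenko and Koulakov [4] asked what such recordings reveal about the cells themselves. They solved a network of bistable units with equal all-to-all connections. In their solution the recorded hysteresis is of the same order as the cellular hysteresis, which also sets the threshold for integration. Its sign is decided by the neuron's own width: narrow loops are reversed and wide loops are not. If all widths are equal, the recorded hysteresis vanishes. The solution rests on all neurons receiving the same current, and other topologies were left open.

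Here we solve the model with sparse random connections, when cellular hysteresis is weak compared with the current of one synapse. Weak hysteresis is what a small threshold for integration requires. Each of the conclusions about recorded hysteresis changes in this regime.

Our results hold for infinitely large networks, in the limit specified in the next section. First, the eye position obeys a closed equation for slow weak inputs (Theorem 1). Second, if the mistuning is a small multiple of the mean half-width $\delta$, a saccade is followed by a finite forward drift and then by permanent fixation (Theorem 2). Finally, under the same condition and in a central range of positions, we obtain the distribution of the recorded hysteresis (Theorems 3 and 4). Let $H$ be the position at which a neuron is recruited after OFF saccades minus the position at which it is recruited after ON saccades. For $K$ equal synapses per neuron,

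$$H\simeq\sqrt{\frac{\gamma\,\delta}{K-1}}\;Z,\qquad P(Z>x)=\frac12\Big(1-\frac{x}{\sqrt{2+x^2}}\Big).\tag{1}$$

The coefficient $\gamma$ is explicit, and is close to 1 for a tuned network with large $K$. The law of $Z$ is the same for all admissible distributions of degrees, weights and widths.

Several of our tools come from earlier work. The reduction of a diluted directed network to a tree, and the recursion for the distance between two of its states, go back to [7]; see [8] for a rigorous treatment of threshold units without hysteresis. A square-root response of this distance to noise is familiar from the mean-field theory of critical Boolean networks (cf. [9]). Lemma 2 is an instance of endogeny [10], with close analogues for minimax trees [11]. The description of relays by play and stop operators is classical [12]. Hysteresis on networks has also been solved for undirected trees [13] and for networks of Prandtl-Ishlinskii elements [14], in both cases under quasi-static driving. The new steps here are the determination of the hidden state that a saccade leaves in the bistable cells, and the passage from that state to (1).

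## Model

Each of $N$ neurons independently draws three mutually independent sets of parameters:

- an in-degree $K\ge2$ of finite mean, with weights $w_1,\dots,w_K>0$ that sum to one and have an otherwise arbitrary joint law;
- a threshold $\theta$, uniform on $[0,1]$;
- a half-width $\Delta=\delta\zeta$, where $\zeta\ge0$ has mean one. Equal widths correspond to $\zeta=1$.

Its $K$ presynaptic cells are chosen independently and uniformly. Their states are denoted by $h_j\in\{0,1\}$. Time is measured in synaptic delays, as in [4]. The input current is

$$I(t)=\alpha\,y(t)+u(t),\qquad y(t)=\sum_{j=1}^K w_jh_j(t-1),\qquad \alpha=1+m\delta .\tag{2}$$

Here $u$ is the external input and $m$ measures the mistuning. The neuron has $h(t)=1$ (ON) if $I(t)\ge\theta+\Delta$, and $h(t)=0$ (OFF) if $I(t)<\theta-\Delta$. Otherwise it keeps its state. The eye position $E(t)$ is the fraction of ON neurons.

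Over finitely many steps a neuron is influenced only by its ancestors up to a finite depth. As $N\to\infty$, the ancestries of two given neurons are disjoint trees with probability tending to one. Population averages therefore converge in probability to expectations $\langle\cdot\rangle$ at the root of a random tree. We work on this tree throughout. Its subtrees are independent copies of the whole tree and are independent of the root's parameters.

All further limits are taken along an arbitrary sequence $\delta\to0$, with $m$ and the laws above fixed. The network starts at a negative time with all neurons OFF or all neurons ON. We say that an *ON saccade ends at position $a$* if

$$U:=\max_{t\le0}|u(t)|\to0,\qquad u(0)/\delta\to+\infty,\qquad E(0)\to a .\tag{3}$$

For an *OFF saccade*, $u(0)/\delta\to-\infty$. The history before time zero is otherwise arbitrary and may contain any number of earlier saccades.

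Replacing $h,\theta,I$ by $1-h,1-\theta,1-I$ gives the same model with input $-u-m\delta$, up to ties of probability zero. We call this the *mirror symmetry*. We write $\varphi(x)=\langle x^K\rangle$, $(x)_+=\max(x,0)$ and $[x]=\min((x)_+,1)$.

## Results

## 1. The network without hysteresis

### 1.1 Annihilation of disagreements

A *state* is a measurable function $g$ of the tree with values in $\{0,1\}$. Let $g_j$ be the same function evaluated on the $j$-th subtree. One step of the dynamics with $\delta=u=0$ is

$$Fg=\mathbf 1\Big\{\theta\le\sum_jw_jg_j\Big\}.$$

This map is monotone and preserves the mean. For two states $g,g'$ put $d_\pm=P(g-g'=\pm1)$ and $D=d_++d_-$. Let $S_\pm$ be the total weight of the inputs with $g_j-g'_j=\pm1$, and let $M=\langle\min(S_+,S_-)\rangle$. Define the finite positive constants

$$c=\langle\min(w_1,w_2)\rangle\le\tfrac12,\qquad \kappa=\Big\langle\sum_{j\ne k}\min(w_j,w_k)\Big\rangle .$$

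The sum runs over ordered pairs, so $\kappa=K-1$ for $K$ equal weights.

**Lemma 1.** *We have $P(Fg-Fg'=\pm1)=d_\pm-M$ and $\langle|S_+-S_-|\rangle=D-2M$. Moreover $M\ge c\,d_+d_-$, and $M=(\kappa+o(1))\,d_+d_-$ as $D\to0$.*

*Proof.* Since $\theta$ is uniform, $P(Fg>Fg')=\langle(S_+-S_-)_+\rangle=d_+-M$, and likewise for the other sign. The event that input 1 has difference $+1$ and input 2 has difference $-1$ gives $M\ge cd_+d_-$.

The inequality $\min(\sum a_j,\sum b_k)\le\sum_{j,k}\min(a_j,b_k)$ for nonnegative numbers gives $M\le\kappa d_+d_-$. The events with exactly one difference of each sign give

$$M\ge d_+d_-\Big\langle(1-D)^{K-2}\sum_{j\ne k}\min(w_j,w_k)\Big\rangle .$$

Dominated convergence completes the proof. ∎

Thus tuned feedback passes disagreements on without loss, except that those of opposite sign cancel when they reach the same neuron.

### 1.2 The recruitment order

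**Lemma 2.** *There is a function $X$ of the tree, uniform on $[0,1]$, such that $x_e=\mathbf 1\{X\le e\}$ satisfies $Fx_e=x_e$ almost surely for every $e$.*

*Proof.* Put $X^{(0)}=\theta$ and $X^{(n+1)}=\min\{e\in[0,1]:\sum_jw_j\mathbf 1\{X^{(n)}_j\le e\}\ge\theta\}$. Then $\mathbf 1\{X^{(n)}\le e\}=F^n\mathbf 1\{\theta\le e\}$, so $X^{(n)}$ is uniform.

Two states of equal mean have $d_+=d_-=d$. By Lemma 1, one step replaces $d$ by at most $d-cd^2$, so $d\le1/(cn)$ after $n$ steps. Apply this to $\mathbf 1\{\theta\le e\}$ and its $k$-th iterate, and integrate over $e$. The result is $\langle|X^{(n)}-X^{(n+k)}|\rangle\le2/(cn)$.

Let $X$ be the $L^1$ limit. It is uniform, so $\mathbf 1\{X^{(n)}\le e\}\to x_e$ in $L^1$. Since $F$ does not increase $L^1$ distances, $Fx_e=x_e$. ∎

We call $X$ the *level* of the neuron. The levels $X_1,\dots,X_K$ of its inputs are independent and uniform. Only the properties stated in Lemma 2 are used below, so $1-X$ serves as the level in the mirrored network.

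## 2. Motion under weak inputs

### 2.1 The stress of a neuron

The memory of a bistable neuron is described by its *stress*

$$\sigma(t)=\operatorname{median}\{-\Delta,\ \sigma(t-1)+I(t)-I(t-1),\ \Delta\}.\tag{4}$$

At the first step $\sigma=\Delta$ if the network started OFF, and $\sigma=-\Delta$ if it started ON. The variable $p=I-\sigma$ obeys $p(t)=\operatorname{median}\{I(t)-\Delta,\,p(t-1),\,I(t)+\Delta\}$. By induction,

$$h(t)=\mathbf 1\{\theta\le p(t)\}.\tag{5}$$

On the tree, $p$ is independent of $\theta$. Define the *excess* $z(t)=([p(t)]-y(t))/\delta$. Then

$$E(t)-E(t-1)=\delta\langle z(t)\rangle,\qquad \delta|z(t)|\le|p(t)-y(t)|\le|u(t)|+\delta(|m|+\zeta).\tag{6}$$

In particular, both $|E(t)-E(t-1)|$ and $P(h(t)\ne Fh(t-1))$ are at most $\beta(t)=|u(t)|+\delta(1+|m|)$.

For the rest of this section the input after the saccade is $u(t)=\delta v(\delta t)$, $t\ge1$, where $v$ is a fixed bounded Lipschitz function.

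**Lemma 3.** *(a) $\sup_tP(h(t)\ne x_{E(t)})\to0$, where the supremum includes negative times.*

*(b) For all $\varepsilon,s>0$,*
$$P\big(\text{for some }0\le t\le s/\delta:\ h(t)\ne x_{E(t)}\text{ and }|X-E(t)|>\varepsilon\big)\to0 .$$

The proof is in Appendix A. By part (b), a typical neuron switches only while the eye is near its level, although it may switch many times there.

### 2.2 The equation for the eye position

By (4), any jump of the current of size at least $2\Delta$ resets the stress to $\pm\Delta$, with the sign of the jump. The end of a saccade is such a jump, and so is the switching of a single input. This suggests the following definition.

Let $e(\cdot)$ be a continuous path in $[0,1]$, and let $\lambda$ be the last time in $[0,s]$ at which it meets one of the levels $X_1,\dots,X_K$. Start a variable $\xi$ at time $\lambda$ from $+\zeta$ if that level lies below $e(s)$, and from $-\zeta$ if it lies above. If no level has been met, start from $-\zeta$ at $\lambda=0$. Let $\xi$ then follow the increments of $v$ while confined to $[-\zeta,\zeta]$. This is the stop operator, the continuous-time version of (4). Denote its value at time $s$ by $\xi[e](s)$, and put

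$$Y(e)=\sum_jw_j\mathbf 1\{X_j\le e\},\qquad z[e](s)=\psi\big(Y(e(s)),\ v(s)+mY(e(s))-\xi[e](s)\big).$$

Here $\psi(y,z)=z$ for $0<y<1$, $\psi(0,z)=\max(z,0)$ and $\psi(1,z)=\min(z,0)$. The last two cases account for the ends of the threshold range.

**Theorem 1.** *Let an ON saccade end at $a\in(0,1)$ and be followed by the input $\delta v(\delta t)$. For any fixed $m$, the equation*

$$e(s)=a+\int_0^s\langle z[e](r)\rangle\,dr\tag{7}$$

*has exactly one continuous solution with values in $[0,1]$. As $\delta\to0$, $E(\lfloor s/\delta\rfloor)\to e(s)$ uniformly on bounded intervals. Moreover $z(t)\to z[e](s)$ in $L^1$ whenever $\delta t\to s>0$.*

The proof is in Appendix B.

For $v>0$ the integrand in (7) is at least $v(1-\varphi(e))-1-|m|$. An input of order $\delta$ therefore carries the eye to any given position below 1. The threshold for integration is thus $O(\delta)$, as in the all-to-all network.

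## 3. Fixation

Let $v$ be constant. Along an increasing path, $\xi=+\zeta$ if some input has its level in $(a,e)$, and $\xi=-\zeta$ otherwise. The second case has probability $\varphi(1-e+a)$. Treating the events $Y=0$ and $Y=1$ separately, we find that (7) becomes $\dot e=f(a,e)$, where

$$\begin{aligned}f(a,e)={}&v+me+2\varphi(1-e+a)-1-\varphi(a)\langle(v+m+\zeta)_+\rangle\\&-(\varphi(e)-\varphi(a))\langle(v+m-\zeta)_+\rangle+\varphi(1-e)\langle(-v-\zeta)_+\rangle .\end{aligned}\tag{8}$$

Let $V(t)=P(h(t)\ne h(t-1))$ be the fraction of neurons that switch at time $t$.

**Theorem 2.** *Fix $[a_1,a_2]\subset(0,1)$. There is $m_0>0$ such that the following hold for $|m|,|v|\le m_0$ and $a\in[a_1,a_2]$.*

*(a) The function $f(a,\cdot)$ has a single zero $R(a)$ in $[a,1]$. It satisfies $a<R(a)<1$ and is continuous and strictly increasing in $a$.*

*(b) Let an ON saccade end at $a$ and be followed by the constant input $\delta v$. There are $C,c_1,s_1>0$ such that, for all small $\delta$,*
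$$V(t)\le C\delta\exp(-c_1\delta t/2)\quad\text{for all }t\ge s_1/\delta .\tag{9}$$

*(c) In the same setting, if $\delta T\to\infty$, however fast, then $E(T)\to R(a)$ and*
$$z(T)\to\psi\big(Y(R(a)),\ v+mY(R(a))-\xi\big)\quad\text{in }L^1,$$
*where $\xi=\zeta$ if some $X_j\in(a,R(a))$, and $\xi=-\zeta$ otherwise.*

The proof is in Appendix C. The bound (9) is summable, so almost every neuron stops switching for good. This holds for feedback that is slightly too weak or slightly too strong.

For $m=v=0$ the resting position solves

$$2\varphi(1-R+a)=1+\varphi(a).\tag{10}$$

This equation contains neither $\delta$ nor the distribution of widths. For a large constant in-degree it gives $R-a\approx(\ln2)/K$.

The mechanism is simple. The end of the pulse leaves nearly every neuron with stress $-\Delta$, which pushes the eye forward. Each newly recruited neuron resets its targets to $+\Delta$. The drift stops when the two groups balance.

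## 4. Hysteresis during fixations

### 4.1 A law of mass action

From now on $u(t)=0$ for $t\ge1$. Put $e_0=1-\varphi^{-1}(1/2)$. Since $\varphi(x)\le x^2$, we have $e_0<0.3$. For constant in-degree, $e_0=1-2^{-1/K}$.

Fix a compact interval $J\subset(e_0,1-e_0)$. Choose a larger compact interval $J'\subset(e_0,1-e_0)$, symmetric about $1/2$, that contains $J$ in its interior. The solution of (10) runs from $e_0$ to 1 as $a$ runs from 0 to 1. We can therefore choose $a_1,a_2$, and then decrease $m_0$, so that $J'\subset(R(a_1),R(a_2))$ whenever $|m|,|v|\le m_0$. We assume $|m|\le m_0$ throughout this section.

For $e\in J'$ let $a=a(e)$ solve $R(a)=e$ with $v=0$. Let $b=b(e)$ solve $R(1-b)=1-e$ with $v=-m$. Then $a<e<b$. By Theorem 2 and the mirror symmetry, an ON saccade ending at $a$ and an OFF saccade ending at $b$ both come to rest at $e$. Their limiting excesses are

$$z^\pm=\psi\big(Y(e),\,mY(e)-\xi^\pm\big).$$

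Here $\xi^+=\zeta$ on the event $G^+=\{\text{some }X_j\in(a,e)\}$ and $\xi^+=-\zeta$ off it. Similarly $\xi^-=-\zeta$ on $G^-=\{\text{some }X_j\in(e,b)\}$ and $\xi^-=\zeta$ off it. Define

$$\gamma(e)=\langle|z^+-z^-|\rangle .\tag{11}$$

This function is continuous. On $G^+\cap G^-$ we have $0<Y<1$ and $|z^+-z^-|=2\zeta$. Hence $\gamma\ge2P(G^+\cap G^-)>0$.

For $m=0$ we can evaluate $\gamma$. The difference $|z^+-z^-|$ vanishes if exactly one of $G^\pm$ occurs. If neither occurs, which has probability $\varphi(a+1-b)$, it equals $2\zeta$, reduced to $\zeta$ when $Y\in\{0,1\}$. By (10) and inclusion-exclusion, $P(G^+\cap G^-)=\varphi(a+1-b)-\frac12\varphi(a)-\frac12\varphi(1-b)$. Therefore

$$\gamma(e)=4\varphi(a+1-b)-2\varphi(a)-2\varphi(1-b)\qquad(m=0).\tag{12}$$

For constant in-degree $K\to\infty$ and fixed $e$, this tends to 1.

**Theorem 3.** *Let $e\in J'$ and $|m|\le m_0$. Consider any ON saccade ending at $a(e)$ and any OFF saccade ending at $b(e)$. Let $h^+$ and $h^-$ be the respective states at a time $T$ with $\delta T\to\infty$, and put $d_\pm=P(h^+-h^-=\pm1)$. Then*

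$$d_+d_-=\delta\Big(\frac{\gamma(e)}{2\kappa}+o(1)\Big).\tag{13}$$

*If both saccades are instead ON saccades ending at $a(e)$, then $d_+d_-=o(\delta)$.*

*Proof.* Both eye positions tend to $e$, so $D=d_++d_-\to0$ by Lemma 3(a). Let $D'$ be the probability of disagreement at time $T+1$. By (9), $D'=D+o(\delta)$.

Put $S=\sum_jw_j(h_j^+-h_j^-)$, and let $W$ be the difference of the two excesses at time $T+1$. By (5) and the uniformity of $\theta$,

$$D'=\langle|S+\delta W|\rangle .$$

The quantity $|S+\delta W|-|S|-\delta|W|$ vanishes when $S=0$, and its absolute value never exceeds $2\delta|W|\le4\delta(|m|+\zeta)$. Now $\zeta$ is independent of $S$, and $P(S\ne0)\le\langle K\rangle D\to0$. Lemma 1 and Theorem 2(c) therefore give

$$D'=D-2M+\delta\gamma(e)+o(\delta).$$

Hence $2M=\delta\gamma(e)+o(\delta)$, and (13) follows from $M=(\kappa+o(1))d_+d_-$. For two ON saccades the same argument applies, with $W\to0$ in $L^1$. ∎

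Equation (13) is a balance. Cellular hysteresis creates disagreements at the rate $\delta\gamma$, and they disappear only in pairs. At equal eye positions $d_+=d_-$, so the two states differ in a fraction $(1+o(1))\sqrt{2\delta\gamma/\kappa}$ of the neurons. On this scale only the direction of the last saccade matters.

### 4.2 The distribution over neurons

To assign recruitment positions to individual neurons, we use saccades of every amplitude. Choose $U$, and integers $L$ and $T$, with

$$U\to0,\qquad LU\to\infty,\qquad L\delta\to0,\qquad \delta T\to\infty .$$

For $\tau\in[0,L]$ start the network all OFF at time $-L$, and apply $u(t)=U[\tau+t]$ for $-L<t\le0$. This is a pulse of height $U$ and duration $\tau$, with a fractional first step. Let $X^+$ be the infimum of $E(T)$ over those $\tau$ for which the neuron is ON at time $T$, with $\inf\emptyset=1$.

Define $X^-$ by the same rule, starting all ON and applying $-U[\tau+t]$. The recorded hysteresis is $H=X^--X^+$. It is reversed, in the sense of [4], when $H>0$.

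**Theorem 4.** *Let $|m|\le m_0$. Conditionally on $X^-\in J$, the triple*

$$\Big(X^-,\ \zeta,\ \frac{H}{\sqrt{\delta\gamma(X^-)/\kappa}}\Big)$$

*converges in law to three independent variables. The first is uniform on $J$, the second has the law of $\zeta$, and the third has the law of $Z$ in (1), which is Student's distribution with two degrees of freedom. In particular, the fraction of these neurons with reversed hysteresis tends to $1/2$.*

*Proof.* **Step 1: the two families of states.** We treat the ON family; the OFF family follows by the mirror symmetry. The dynamics is monotone in the input, so $h(t)$ is nondecreasing in $\tau$. At a given $\tau$, ties $\theta=p$ have probability zero and $p$ depends continuously on the currents. By induction over the finitely many steps, $h(t)$ is almost surely constant near that $\tau$. Thus $E(0)$ and $E(T)$ are continuous in $\tau$.

For $\tau=1$, (6) gives $E(0)\le U+O(L\delta)\to0$. For $\tau=L$, the inequality $[y+U]-y\ge U(1-y)$ gives

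$$1-E(t)\le(1-U)(1-E(t-1))+O(\delta),$$

so $E(0)\to1$. Hence there are $1<\tau_1<\tau_2$ for which $E(0)$ equals $a_1$ and $a_2$. By Theorem 2, for small $\delta$ every $e\in J'$ equals $E(T)$ for some $\tau\in[\tau_1,\tau_2]$. Call the corresponding state $h_e^+$.

Monotonicity gives $\{X^+<e\}\subset\{h^+_e=1\}\subset\{X^+\le e\}$. Since $\langle h_e^+\rangle=e$, it follows that $h^+_e=\mathbf 1\{X^+\le e\}$ almost surely for $e$ interior to $J'$.

Finally, suppose that the positions $E(T)$ converge to $e$. By Theorem 2, every limit point $a$ of $E(0)$ satisfies $R(a)=e$. The saccades therefore end at $a(e)$, and Theorem 3 applies.

**Step 2: two nearby positions.** Fix a real $r$ and compare $h^+_e$ with $h^-_{e+r\sqrt\delta}$. Here $d_--d_+=r\sqrt\delta$. With $q=\gamma/\kappa$, (13) gives

$$d_+=\frac{\sqrt\delta}{2}\Big(\sqrt{r^2+2q(e)}-r+o(1)\Big).$$

This holds along every convergent sequence of positions, hence uniformly on compact subsets of the interior of $J'$.

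Let $\Gamma$ be a Borel set of widths. The recurrent inputs $y^\pm(T)$ are independent of $\zeta$, so (5) and (6) give

$$P(h^+>h^-,\ \zeta\in\Gamma)=P(\zeta\in\Gamma)\,\big\langle(y^+(T)-y^-(T))_+\big\rangle+O(\delta).$$

Comparing with the case $\Gamma=[0,\infty)$, we obtain

$$P\big(X^+\le e,\ X^->e+r\sqrt\delta,\ \zeta\in\Gamma\big)=P(\zeta\in\Gamma)\frac{\sqrt\delta}{2}\Big(\sqrt{r^2+2q(e)}-r\Big)+o(\sqrt\delta).\tag{14}$$

**Step 3: the law of $H$.** Take $r<r'$ and subtract (14) at $r'$ from (14) at $r$. Multiply by $\omega(e)/\sqrt\delta$, where $\omega\ge0$ is continuous and supported in the interior of $J'$, and integrate over $e$. Substituting $e=X^--x\sqrt\delta$ turns the left side into

$$\int_r^{r'}\big\langle\omega(X^-)\,\mathbf 1\{H\ge x\sqrt\delta,\ \zeta\in\Gamma\}\big\rangle\,dx+o(1).$$

The right side tends to

$$P(\zeta\in\Gamma)\int_r^{r'}\!\!\int\omega(e)\,\frac12\Big(1-\frac{x}{\sqrt{x^2+2q(e)}}\Big)\,de\,dx .$$

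The first integrand is monotone in $x$, the second is continuous in $x$, and $r,r'$ are arbitrary. The integrands therefore converge for every $x$. The factor multiplying $\omega(e)$ is $P(\sqrt{q(e)}\,Z>x)$, which identifies the joint limit law. ∎

## 5. Experimental predictions

The theorems give three signatures of the weakly hysteretic sparse regime.

First, among neurons recruited at similar eye positions, $H$ should be symmetric and heavy-tailed, with $P(|Z|>x)\sim x^{-2}$. It should be unrelated to the bistability of the same cell measured in isolation.

Second, reducing cellular bistability fourfold, with the tuning preserved, should only halve the recorded hysteresis.

Third, the same manipulation should slow the forward drift fourfold without changing its length.

As an illustration take $K=10$ equal weights, $m=0$ and $e=1/2$. Equations (10) and (12) give a drift of $0.067$ and $\gamma=0.95$. For $\delta=10^{-3}$ the limit law has mean $|H|$ of about $0.0145$, seven times the mean full width $2\delta$ of the cellular loop.

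## Discussion

In the all-to-all network every neuron follows a smoothly varying common current, and its loop is set by its own width [4]. In the sparse network a neuron sees a few discrete jumps. It inherits its recruitment position from one of its inputs, and with it the hysteresis accumulated upstream. The tuning that makes the network an integrator prevents inherited differences from decaying, except by pairwise cancellation. The two solutions describe opposite orders of limits: the synaptic weight is negligible compared with $\delta$ in [4], and $\delta$ is negligible compared with the synaptic weight here.

This has two consequences for the interpretation of recordings. Substantial history dependence is compatible with a very small threshold for integration, since the former is of order $\sqrt\delta$ and the latter is $O(\delta)$. On the other hand, no choice of the law of $\zeta$ produces a majority of reversed loops in this limit. The predominance of reversed hysteresis in the goldfish [4, 6] would thus require an ingredient outside the regime studied here.

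Our analysis has several limits. The network size is sent to infinity first, and we give no estimate of the size needed. The wiring is excitatory and locally tree-like, so reciprocal connections are not covered. Updates are synchronous and noiseless. The constant $m_0$ obtained in the proof is small. We have not treated the crossover at which $\delta$ is comparable to a synaptic weight, nor saccadic inputs of that size.

## Conclusion

We solved the weakly hysteretic integrator on infinite sparse directed random networks. For small mistuning, the network holds fixations permanently after a finite forward drift. In a central range of eye positions it turns cellular hysteresis of size $\delta$ into recorded hysteresis of size $\sqrt\delta$. The limiting distribution has a universal shape, and reversal occurs in half of the neurons without any heterogeneity of widths.

## Appendix A

Here we prove Lemma 3.

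**(a)** Let $\rho(t)=P(h(t)>x_{E(t)})=P(h(t)<x_{E(t)})$ and $\beta=\sup_t\beta(t)\to0$. Compare $h(t+1)$ with $Fh(t)$, this with $Fx_{E(t)}=x_{E(t)}$, and this with $x_{E(t+1)}$. Lemma 1 gives

$$\rho(t+1)\le\rho(t)-c\rho(t)^2+\beta .$$

The right side increases with $\rho(t)\in[0,1]$, and initially $\rho=0$. Hence $\rho(t)\le\sqrt{\beta/c}$ at all times.

**(b)** Let $\varepsilon<1$. By the mirror symmetry and a change of $\varepsilon$, it suffices to treat the event that $h(t)=1$ and $X>E(t)+4\varepsilon$ for some $0\le t\le s/\delta$. For any state $g$ and any number $k\ge\langle g\rangle+\varepsilon$,

$$P(Fg>x_k)\le(1-c\varepsilon)\,P(g>x_k).\tag{15}$$

Indeed, both sides vanish if $k\ge1$. Otherwise $P(g<x_k)\ge\varepsilon$, and Lemma 1 applies.

For $t\ge1$ we have $\beta(t)\le B\delta$, where $B=1+|m|+\sup|v|$. By (15), $\nu(t)=P(h(t)>x_{E(t)+\varepsilon})$ satisfies $\nu(t+1)\le(1-c\varepsilon)\nu(t)+2B\delta$ for $t\ge0$. Thus

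$$\nu(t)\le\rho(0)(1-c\varepsilon)^t+2B\delta/(c\varepsilon).$$

The sum of $\nu(t)$ over $0\le t\le\delta^{-1/2}$ tends to zero, which disposes of these times. For later times $\nu(t)\le C\delta$, with $C\ge B$ independent of $\delta$.

Cover the later times by a bounded number of windows of $\lfloor\varepsilon/(4C\delta)\rfloor$ steps. In the window starting at $t_0$, put

$$g(t)=\max\{x_{E(t_0)+\varepsilon},\ h(t_0),\dots,h(t)\}.$$

Suppose $g(t+1)>Fg(t)$. Since $Fg(t)\ge x_{E(t_0)+\varepsilon}$, there are two possibilities. Either $h(t_0)>x_{E(t_0)+\varepsilon}$, or $h(r)=1$ for some $t_0<r\le t+1$. In the second case (5) and (6) force

$$0<\theta-\sum_jw_jg_j(t)\le\delta(\sup|v|+|m|+\zeta).$$

Therefore $P(g(t+1)>Fg(t))\le2C\delta$.

Since $F$ preserves means, $\langle g(t)\rangle\le E(t_0)+2\varepsilon$ throughout the window for small $\delta$. Iterating (15) with $k=E(t_0)+3\varepsilon$ gives $P(g(t)>x_k)\le2C\delta/(c\varepsilon)$. Also $E(t)\ge E(t_0)-\varepsilon$ in the window. Taking $t$ to be the last time of the window, we see that each window contributes $O(\delta)$ to the probability in question. ∎

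## Appendix B

Here we prove Theorem 1. We use the following standard properties of the stop operator [12]. On piecewise linear inputs it agrees with (4) at the nodes. It is Lipschitz in the input for the supremum norm and nonexpansive in the initial value. Its increment over an interval is bounded by the variation of the input there.

**Convergence.** By (6) and the Arzelà-Ascoli theorem, every subsequence has a further subsequence along which $E(\lfloor s/\delta\rfloor)$ converges locally uniformly to a Lipschitz path $e$. Fix $s>0$ and let $\delta t\to s$.

A real function has only countably many local extreme values. Almost surely, then, the levels $X_j$ are distinct, differ from $e(0)$ and $e(s)$, and are not local extreme values of $e$. By Lemma 3(b), for each $\varepsilon>0$ the following holds with probability tending to one: for all $j$ and all $0\le r\le t$,

$$h_j(r)=\mathbf 1\{X_j\le e(\delta r)\}\quad\text{whenever }|X_j-e(\delta r)|>\varepsilon .$$

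We let $\delta\to0$ and then $\varepsilon\to0$. The statements that follow hold with probability tending to one.

First, $y(t)=Y(e(s))$. Next, an input whose level is not met on $[0,s]$ does not switch between times $0$ and $t$. Suppose the level $X_j$ is last met at time $\lambda_j$. After $\lambda_j$ the path stays strictly on one side of $X_j$. It visits the other side at times arbitrarily close to $\lambda_j$, since $X_j$ is not a local extreme value. The last switch of input $j$ therefore occurs at a rescaled time that tends to $\lambda_j$ in probability. This switch is upward exactly when $X_j<e(s)$.

The times $\lambda_j$ are distinct. If some level is met, the last change of $y$ is thus the switch of a single input near $\lambda$. It changes the current by $\pm w_j+O(\delta)$ and resets the stress to $\pm\Delta$. If no level is met, we use $V(0)\to0$, which follows from Lemma 3(a). Then $y(1)=y(0)$, the current drops by $u(0)+O(\delta)$, and $\sigma(1)=-\Delta$ by (3).

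In both cases the current afterwards changes only through $v$. Hence $\sigma(t)/\delta\to\xi[e](s)$ in probability. Since $p=y+\delta(v+my-\sigma/\delta)$, we get $z(t)\to z[e](s)$ in probability, and in $L^1$ by (6). Summing (6) and using bounded convergence shows that $e$ solves (7).

**Uniqueness.** Let two paths $e,e'$ differ by at most $\eta$ on $[0,s]$. We show that $\langle|z[e](s)-z[e'](s)|\rangle\le C(1+s)\eta$. Gronwall's inequality then gives uniqueness, and hence convergence of the whole sequence.

The values of $Y$ differ with probability at most $\langle K\rangle\eta$. For $0<r\le s$, the event $\lambda\ge r$ says that some level lies in the interval $e([r,s])$. The intervals $e([r,s])$ and $e'([r,s])$ differ by a set of length at most $2\eta$. Hence $\langle|\lambda-\lambda'|\rangle\le2\langle K\rangle s\eta$. When the starting signs agree, $|\xi[e](s)-\xi[e'](s)|\le\operatorname{Lip}(v)|\lambda-\lambda'|$.

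It remains to compare the signs. Write $\mathbf X=(X_1,\dots,X_K)$, and let $\chi(e,\mathbf X)$ be the indicator that the starting sign is positive. Thus $\chi=1$ when the path, followed backward from $s$, meets a level below $e(s)$ before any level above $e(s)$.

Outside an event of probability at most $4\langle K\rangle\eta$, no level is within $2\eta$ of $e(s)$. Raising all levels by $\eta$ then makes $e$, followed backward, meet a lower level no later than $e'$ does with the original levels, and an upper level no sooner. Lowering them has the opposite effect. Therefore

$$\chi(e,\mathbf X-\eta)\le\chi(e',\mathbf X)\le\chi(e,\mathbf X+\eta),$$

and the same bounds hold for $\chi(e,\mathbf X)$. Given $K$, the laws of $\mathbf X+\eta$ and $\mathbf X-\eta$ are within $2K\eta$ in total variation. The signs thus differ with probability at most $10\langle K\rangle\eta$.

All these events are independent of $\zeta$. Also $|z[e]|\le\sup|v|+|m|+\zeta$, and $\psi$ is 1-Lipschitz in its second argument. The required bound follows. ∎

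## Appendix C

Here we prove Theorem 2.

**Step 1: the resting position.** At $m=v=0$, (8) reduces to $f_0=2\varphi(1-e+a)-1-\varphi(a)$. For $a\in[a_1,a_2]$ and $e\in[a,1]$,

$$f_0(a,a)=1-\varphi(a)=-f_0(a,1),\qquad \partial_ef_0\le-2\varphi'(a),\qquad\partial_af_0\ge\varphi'(a).$$

Since $\langle K\rangle<\infty$, we have $f\to f_0$ in $C^1$ as $m,v\to0$. For small $m,v$ these four quantities keep their strict signs, which proves (a). The solution of $\dot e=f(a,e)$ with $e(0)=a$ increases to $R(a)$. It solves (7), so it is the limit in Theorem 1.

Choose $\ell>0$ with $3\ell\le R(a)-a\le1-3\ell$ for all these $a,m,v$. Choose $\zeta_0<\infty$ and $w_0>0$ so that

$$c_1=2\,\big\langle\zeta\,\mathbf 1\{\zeta\le\zeta_0\}\big\rangle\,\big\langle\ell^{K-1}\mathbf 1\{w_1,w_2\ge w_0\}\big\rangle>0 .$$

Put $\eta=c_1\ell/4$, and decrease $m_0$ so that $m_0\le\min(c_1/2,\ c\eta/4)$.

**Step 2: an inequality for the switching rate.** By (4), the increments of $p$ and $\sigma$ have the same sign and add up to the increment of $I$. For $t\ge1$ the external input is constant. Apply Lemma 1 to the states $h(t)$ and $h(t-1)$, and call the corresponding annihilation term $M(t)$. By (5),

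$$V(t+1)\le\langle|p(t+1)-p(t)|\rangle\le V(t)-2M(t)+|m|\delta V(t)-\langle|\sigma(t+1)-\sigma(t)|\rangle,\tag{16}$$

where $2M(t)\ge\frac c2\big(V(t)^2-(E(t)-E(t-1))^2\big)$.

**Step 3: annihilation makes $V$ small.** Choose $s_0$ so that $e(s)-a>2\ell$ and $\dot e(s)<\eta$ for all $s\ge s_0$. Put $s_1=s_0+3/(c\eta)$. The convergence of $\langle z(t)\rangle$ in Theorem 1 holds along every sequence with $\delta t\to s$, so it is uniform for $\delta t\in[s_0,s_1]$. For small $\delta$ we thus have $|E(t)-E(t-1)|\le\eta\delta$ in this range.

As long as $V(t)>2\eta\delta$, (16) gives

$$V(t+1)\le V(t)-\tfrac38cV(t)^2+\tfrac18cV(t)^2 .$$

After $n$ such steps $V\le4/(cn)$. Hence $V(t_1)\le2\eta\delta$ for some $t_1\in[s_0/\delta,s_1/\delta]$.

**Step 4: hysteresis makes $V$ decay.** Call a neuron *quiet at $t$* if $h$ is constant on $[-1,t]$. Call it *raised at $t$* if $h(-1)=0$ and $h(t-1)=h(t)=1$. By Lemma 3, at time $t_1$ these properties have probabilities $1-(e(\delta t_1)-a)+o(1)$ and $e(\delta t_1)-a+o(1)$. Both exceed $2\ell$ for small $\delta$.

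Suppose both probabilities are at least $\ell$ at some $t\ge t_1$. Consider a neuron with $\zeta\le\zeta_0$ and $w_1,w_2\ge w_0$. For small $\delta$, the end of the saccade alone changes its current by at least $2\Delta$. So does a lone switch of input 1 or input 2, in the direction of that switch, even if it coincides with the end of the saccade. Condition on a history of input 1 in which it switches at time $t$. There are three cases.

- *Input 1 has already switched at a time in $[0,t-1]$.* If the other inputs are quiet, the preceding jump of the current came from its previous switch.
- *This is its first switch since time $-1$, and it is upward.* If the other inputs are quiet, the preceding jump was the drop at the end of the saccade.
- *This is its first switch since time $-1$, and it is downward.* If input 2 is raised and the remaining inputs are quiet, the preceding jump was the last switch of input 2, which was upward.

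In each case the stated condition has probability at least $\ell^{K-1}$, by independence of the subtrees. It makes two consecutive jumps of the current opposite in sign, so the stress changes by $2\Delta$. Therefore $\langle|\sigma(t+1)-\sigma(t)|\rangle\ge c_1\delta V(t)$, and (16) gives

$$V(t+1)\le(1-c_1\delta/2)\,V(t).\tag{17}$$

While (17) holds, the sum of $V$ from time $t_1$ on is at most $4\eta/c_1=\ell$. A neuron stops being quiet or raised only by switching, so both probabilities stay at least $\ell$. By induction (17) holds for all $t\ge t_1$, which proves (b).

**Step 5: late times.** By (9), for $s\ge s_1$ the probability that a neuron or one of its inputs switches after time $s/\delta$ is at most $C'\exp(-c_1s/2)$, uniformly in small $\delta$. Outside this event, $h$ and $z$ are constant from time $\lceil s/\delta\rceil+1$ on. Apply Theorem 1 at that time, and then let $s\to\infty$. With the bound (6), this proves (c). ∎

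## References

1. H. S. Seung, How the brain keeps the eyes still. *Proc. Natl. Acad. Sci. USA* 93, 13339 (1996).
2. A. A. Koulakov, S. Raghavachari, A. Kepecs and J. E. Lisman, Model for a robust neural integrator. *Nat. Neurosci.* 5, 775 (2002).
3. M. S. Goldman, J. H. Levine, G. Major, D. W. Tank and H. S. Seung, Robust persistent neural activity in a model integrator with multiple hysteretic dendrites per neuron. *Cereb. Cortex* 13, 1185 (2003).
4. M. Nikitchenko and A. Koulakov, Neural integrator: a sandpile model. arXiv:q-bio/0605038; *Neural Comput.* 20, 2379 (2008).
5. N. Cain, A. K. Barreiro, M. Shadlen and E. Shea-Brown, Neural integrators for decision making: a favorable tradeoff between robustness and sensitivity. *J. Neurophysiol.* 109, 2542 (2013).
6. E. Aksay, G. Major, M. S. Goldman, R. Baker, H. S. Seung and D. W. Tank, History dependence of rate covariation between neurons during persistent activity in an oculomotor integrator. *Cereb. Cortex* 13, 1173 (2003).
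7. B. Derrida and Y. Pomeau, *Europhys. Lett.* 1, 45 (1986); B. Derrida, E. Gardner and A. Zippelius, *Europhys. Lett.* 4, 167 (1987).
8. G. Como, W. S. Rossi and F. Fagnani, Threshold models of cascades in large-scale networks. arXiv:1604.05490.
9. T. P. Peixoto and B. Drossel, Noise in random Boolean networks. arXiv:0808.3087.
10. D. J. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15, 1047 (2005).
11. J. B. Martin and R. Stasiński, Minimax functions on Galton-Watson trees. arXiv:1806.07838. See also the random min-max tree of Pemantle and Ward discussed there, which is the case of two equal weights.
12. M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer (1996).
13. D. Dhar, P. Shukla and J. P. Sethna, Zero-temperature hysteresis in the random-field Ising model on a Bethe lattice. *J. Phys. A* 30, 5259 (1997).
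14. P. Krejčí, H. Lamba, S. Melnik and D. Rachinskii, Analytical solution for a class of network dynamics with mechanical and financial applications. arXiv:1309.4050.
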